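\documentclass[11pt]{article}
\usepackage[hmargin=2.3cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\let\tilde\widetilde
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Differential Privacy for Kernel Estimators in Normed Spaces:\\ A Converse to the Gaussian Process Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kernel density estimator with a positive definite kernel can be made private by adding a Gaussian process, and the error does not depend on the dimension. We prove a converse that applies to every method of release. Suppose an $(\alpha,\beta)$-differentially private mechanism, given $n$ points of a normed space $X$, can tell locations near the data from locations $R$ times farther away. If $\beta\le c/n$, then $X$ embeds linearly in $L_{1/2}$ with distortion $O(R(1+\alpha^2n^2))$. This bound is sharp up to logarithms. It follows that a normed space admits a consistent private kernel estimator exactly when it admits one to which the Gaussian process mechanism applies. Thus private kernel smoothing is possible for curves in $L_p$ with $p\le2$, and impossible for $p>2$, for the uniform norm and for the trace norm. We also find the optimal tradeoff between $R$ and $n$, up to logarithms, for every symmetric norm on $\R^d$.
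\end{abstract}

\section{Introduction}

Let $D=(d_1,\ldots,d_n)$ be a database whose records lie in a normed space $X$. The records may be long vectors, curves or operators. A basic summary of such data is the kernel estimator
\begin{equation}\label{eq_kde}
f_D(y)=\frac1n\sum_{j=1}^n W\!\left(\frac{\|y-d_j\|}{h}\right),\qquad y\in X,
\end{equation}
where $W$ falls from $W(0)=1$ to zero. In $\R^d$ this is a multiple of the usual density estimator. In a function space it underlies much of nonparametric functional data analysis \cite{FV}. We would like to publish a differentially private \cite{DMNS} function that is likely to be close to $f_D$ at any given point.

Hall, Rinaldo and Wasserman \cite{HRW} showed how to do so when the kernel is positive definite. They add a Gaussian process whose covariance is a multiple of the kernel. The error is of order $1/n$, whatever the dimension. There are now several other methods with dimension-free error, both for kernel sums \cite{CS,WNM,BLMST} and for counting near neighbors \cite{AIMN}. They are built on random features, hashing or dimension reduction, and concern norms such as $\ell_1$ and $\ell_2$. For other norms a suitable positive definite kernel need not exist. This does not by itself rule out a private estimator of some other kind.

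The paper \cite{HRW} ends by asking for lower bounds, and points out that these are difficult for approximate privacy, where the output distributions need not be mutually absolutely continuous. We answer this question for kernel estimators. Say that a mechanism has resolution $R$ if it estimates the fraction of the data in a ball, with a slack of a factor $R$ in the radius. Let $R_n(X)$ be the best resolution under $(\alpha,\beta)$-differential privacy, and let $\Gamma(X)$ be the distortion with which $X$ embeds linearly in $L_{1/2}$. Our main result is that, for every normed space,
$$
\frac{c\,\Gamma(X)}{1+\alpha^2n^2}\ \le\ R_n(X)\ \le\ C\,\Gamma(X),
$$
when $\beta\le c/n$ and $\alpha n\ge C\sqrt{\log(2/\beta)}$. Here and below $c$ and $C$ are positive universal constants, which may change from line to line. The upper bound is attained by the Gaussian process mechanism. So there are only two kinds of normed space. In the first, this mechanism releases some kernel estimator with error of order $\sqrt{\log(2/\beta)}/(\alpha n)$. In the second, no mechanism releases any kernel estimator consistently.

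The closest earlier result is due to Andoni, Krauthgamer and Razenshteyn \cite{AKR}. They proved that a norm which can be approximated within a factor $R$ using $s$ bits of communication has $\Gamma=O(Rs)$. When $\beta=0$ a private mechanism yields a short protocol \cite{FX}, and their theorem applies. When $\beta>0$ there is no such general reduction, since the output may carry an unbounded amount of information. We keep the plan of their proof, which adds up many short vectors, uses duality, and then applies results of Aharoni, Maurey and Mityagin \cite{AMM} and Nikishin \cite{Nik}. In place of information complexity we use the fingerprinting method \cite{Tardos,BUV,DSSUV}. The new step builds a positive definite kernel out of the output distributions of an arbitrary private mechanism.

Other lower bounds address different questions. Gaussian noise can only protect summaries whose differences lie in its reproducing kernel Hilbert space (RKHS) \cite{MRS}. Gaussian noise is nearly optimal among unbiased mechanisms, and among all mechanisms once $n$ exceeds a threshold that depends on the problem \cite{ENU,NT}. These results do not exclude a biased estimator that converges slowly. Publishing the center of a cluster has a cost that grows with the dimension even in Euclidean space \cite{PTU}, where our problem is easy. Finally, \cite{MSY} uses random graphs to construct partial concept classes of Littlestone dimension one that cannot be learned privately. We know of no earlier characterization of the norms that permit private smoothing.

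{\em Outline.} Section~\ref{sec_dp} fixes the definitions and proves a fingerprinting lemma. Section~\ref{sec_main} contains the main theorem. Section~\ref{sec_ex} gives lower bounds for particular norms and the consequences for functional data. Section~\ref{sec_alg} gives algorithms that match those bounds. Two technical proofs are in the appendix.

\section{Differential Privacy}\label{sec_dp}

We write $D\sim D'$ when two databases of size $n$ differ in one record. A mechanism is a family of distributions $\{P_D\}$ on a common measurable space. It is $(\alpha,\beta)$-differentially private, or $(\alpha,\beta)$-DP, if
$$
P_D(A)\le e^\alpha P_{D'}(A)+\beta
$$
for all $D\sim D'$ and all measurable $A$. We assume $0<\alpha\le1$ and $0\le\beta<1$. When the output is a function $\tilde f_D$ on a set $T$, we give $\R^T$ the cylinder $\sigma$-field. No regularity of the map $D\mapsto P_D$ is assumed. We write $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

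\subsection{The Gaussian Process Mechanism}

\begin{prop}[Hall, Rinaldo and Wasserman \cite{HRW}]\label{prop_gp}
Let $K$ be a positive definite kernel on $T$ with RKHS $\mathcal H$, and let $G$ be a centered Gaussian process with covariance $K$. Suppose that $f_D\in\mathcal H$ and that $\|f_D-f_{D'}\|_{\mathcal H}\le\Delta$ for all $D\sim D'$. Then, for $\beta>0$, the release of $f_D+\alpha^{-1}\Delta\sqrt{2\log(2/\beta)}\,G$ is $(\alpha,\beta)$-DP.
\end{prop}

If $0\le K\le1$ and $f_D=n^{-1}\sum_jK(d_j,\cdot)$, we may take $\Delta=\sqrt2/n$. The noise at each point then has standard deviation at most
\begin{equation}\label{eq_sd}
\frac{2\sqrt{\log(2/\beta)}}{\alpha n}.
\end{equation}

\subsection{Resolution}

To treat all kernels at once, we ask only for a crude count. Let $F_D(y,r)$ be the fraction of the records that satisfy $\|d_j-y\|\le r$.

\begin{defn}
A mechanism on $X^n$ has {\em resolution} $R\ge1$ if, for every $D$ and every $y\in X$,
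$$
P\Bigl(F_D(y,1)-\tfrac14\le\tilde f_D(y)\le F_D(y,R)+\tfrac14\Bigr)\ge\tfrac34 .
$$
We let $R_n(X)\in[1,\infty]$ be the infimum of the resolutions of $(\alpha,\beta)$-DP mechanisms.
\end{defn}

This is near neighbor counting as in \cite{AIMN}, with additive error $n/4$. The inner radius is immaterial, since we may rescale. Now let $k:X\times X\to[0,1]$ be any kernel, not necessarily positive definite, such that
\begin{equation}\label{eq_bump}
k(x,y)\ge\tfrac78\ \text{ if }\|x-y\|\le h,\qquad k(x,y)\le\tfrac18\ \text{ if }\|x-y\|>Rh .
\end{equation}
Its estimator $f_D=n^{-1}\sum_jk(d_j,\cdot)$ lies between $F_D(\cdot,h)-\frac18$ and $F_D(\cdot,Rh)+\frac18$. So a release that is within $\frac18$ of $f_D(y)$ with probability $\frac34$, for each $y$, has resolution $R$ after rescaling. By Markov's inequality this holds if its {\em risk}
$$
\sup_{D}\sup_y\ \E\,|\tilde f_D(y)-f_D(y)|
$$
is at most $1/32$.

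\subsection{The Influence of One Attribute}

Suppose that each record consists of $m$ binary attributes. Switching one attribute from $0$ to $1$ in every record changes the entire database. Even so, a private mechanism hardly notices the switch if the other attributes are numerous and suitably random. The following lemma is a form of the fingerprinting argument \cite{BUV,DSSUV}, with the prior of Tardos \cite{Tardos}.

\begin{lem}\label{lem_fp}
Consider an $(\alpha,\beta)$-DP mechanism whose $n$ records lie in $\{0,1\}^m$. For $\theta\in[0,1]^m$ let $\mu_\theta$ be the law of its output when all $nm$ bits are independent and attribute $i$ has mean $\theta_i$. Let $\theta^{i,0}$ and $\theta^{i,1}$ denote $\theta$ with its $i$th entry set to $0$ and to $1$. If $\theta_i=\sin^2t_i$, with the $t_i$ independent and uniform on $(0,\pi/2)$, then
$$
\frac1m\sum_{i=1}^m\E\,\TV(\mu_{\theta^{i,0}},\mu_{\theta^{i,1}})\le\pi n\left(\frac{2\alpha}{\sqrt m}+\beta\right).
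$$
\end{lem}

\begin{proof}
Fix $t\in(0,\pi/2)^m$ and events $A_1,\ldots,A_m$. Let $b_{ji}$ be attribute $i$ of record $j$, and put $z_{ji}=(b_{ji}-\theta_i)/\sqrt{\theta_i(1-\theta_i)}$. These variables are independent, with mean zero and variance one. Differentiating the likelihood gives
\begin{equation}\label{eq_score}
\sum_{i=1}^m\frac{\partial}{\partial t_i}\mu_\theta(A_i)=2\sum_{j=1}^n\E\sum_{i=1}^mz_{ji}P_D(A_i).
\end{equation}

Fix $j$ and condition on the other records. Let $p_b$ be the density of the output when record $j$ equals $b$, with respect to a measure that dominates these $2^m$ laws. Clipping $p_b$ to the interval $[e^{-\alpha}p_0,e^\alpha p_0]$ gives
$$
p_b=(1+g_b)p_0+r_b,\qquad r_b=(p_b-e^\alpha p_0)_+-(e^{-\alpha}p_0-p_b)_+,
$$
with $|g_b|\le e^\alpha-1\le2\alpha$. By privacy, $|\int_Ar_b|\le\beta$ for every $A$. The term $p_0$ contributes nothing to (\ref{eq_score}), because the $z_{ji}$ are centered. Hence the conditional expectation of $\sum_iz_{ji}P_D(A_i)$ is at most
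$$
2\alpha\int\E\Bigl|\sum_iz_{ji}1_{A_i}\Bigr|\,p_0+\beta\sum_i\E|z_{ji}|\le2\alpha\sqrt m+\beta m .
$$

Put $V_i(t)=\sup_A\partial\mu_\theta(A)/\partial t_i$. Since the events were arbitrary, $\sum_iV_i(t)\le2n(2\alpha\sqrt m+\beta m)$. Also
$$
\TV(\mu_{\theta^{i,0}},\mu_{\theta^{i,1}})\le\int_0^{\pi/2}V_i(t)\,dt_i ,
$$
and the right side has expectation $\frac\pi2\E V_i(t)$. Summing over $i$ completes the proof.
\end{proof}

\section{Privacy and Positive Definite Kernels}\label{sec_main}

We first describe the spaces in which Proposition~\ref{prop_gp} is useful. We then show that every private mechanism of finite resolution lives in such a space.

\subsection{From an Embedding to a Mechanism}

\begin{defn}
We let $\Gamma(X)\in[1,\infty]$ be the infimum of the numbers $\Gamma$ with the following property. For each finite dimensional subspace $E\subseteq X$ there are a measure $\nu$ and a linear map $T:E\to L_{1/2}(\nu)$ such that
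$$
\frac{\|x\|}{\Gamma}\le\Bigl(\int|Tx|^{1/2}d\nu\Bigr)^2\le\|x\|,\qquad x\in E.
$$
\end{defn}

The classical construction with stable random variables gives $\Gamma(L_p)=1$ for $1\le p\le2$.

\begin{prop}\label{prop_upper}
If $\Gamma>\Gamma(X)$, there is a positive definite kernel on $X$ with
\begin{equation}\label{eq_kernel}
\exp\Bigl\{-\tfrac18\|x-y\|^{1/2}\Bigr\}\le K(x,y)\le\exp\Bigl\{-\tfrac18\bigl(\|x-y\|/\Gamma\bigr)^{1/2}\Bigr\}.
\end{equation}
If $\alpha n\ge32\sqrt{\log(2/\beta)}$, the Gaussian process mechanism attains resolution $300\,\Gamma(X)$.
\end{prop}

\begin{proof}
The function $\exp(-s|t|^{1/2})$ is positive definite on $\R$ for each $s\ge0$. Products and pointwise limits preserve this property. So on a finite dimensional subspace we may take $K(x,y)=\exp\{-\frac18\int|T(x-y)|^{1/2}d\nu\}$. The functions on $X\times X$ that satisfy (\ref{eq_kernel}) form a compact set under pointwise convergence. Those that are positive definite on a given $E$ form a closed subset, and finitely many of these subsets always intersect. Hence they all do.

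Since $(8\log8)^2<277$, we may choose $\Gamma$ so that $K$ satisfies (\ref{eq_bump}) with $h=1$ and $R=300\,\Gamma(X)$. The quantity (\ref{eq_sd}) is at most $1/16$, and Chebyshev's inequality gives the claim.
\end{proof}

\subsection{From a Mechanism to a Kernel}

In this subsection we fix an $(\alpha,\beta)$-DP mechanism with resolution $R$ and $\beta\le1/(2000n)$. We also fix a finite dimensional subspace $E$, and put
\begin{equation}\label{eq_m}
m=1+\lfloor(2600\,\alpha n)^2\rfloor .
\end{equation}
With these values the bound in Lemma~\ref{lem_fp} is less than $1/200$.

A natural way to compare two points is to place the data at each in turn and compare the two output distributions. This separates distant points. However, it may also separate very close ones, since a private mechanism can publish a value that all the records share. We therefore spread the data along many short random vectors. A small translation of the whole database then amounts to switching one more attribute, and Lemma~\ref{lem_fp} applies.

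For $a<\infty$, let $\mathcal K_a$ be the set of real positive definite functions $\phi$ on $E$ such that
$$
\phi(0)=1,\qquad 1-\phi(x)\le a\|x\|\ \text{ for all }x,\qquad 1-\phi(x)\ge\tfrac2{25}\ \text{ if }\|x\|\ge3R .
$$

\begin{prop}\label{prop_key}
There is a constant $a$, depending only on $E$ and $n$, for which the following holds. Let $u$ be a random vector in $E$ whose independent copies satisfy
\begin{equation}\label{eq_short}
P\bigl(\|u_1+\cdots+u_l\|>\tfrac12\bigr)\le\frac1{20n},\qquad l=1,\ldots,m .
\end{equation}
Then some $\phi\in\mathcal K_a$ has $\E[1-\phi(u)]\le1/200$.
\end{prop}

\begin{proof}
We first make the mechanism continuous. Choose a basis of $E$ that spans a parallelepiped of diameter at most $\frac12$. Before running the mechanism, replace each coordinate $s$ of each record by $\lfloor s+U\rfloor$, using a fresh uniform $U\in[0,1)$. This preserves privacy and moves each record by at most $\frac12$. If the same uniforms are used for two records, they are rounded differently with probability at most the $\ell_1$ distance between their coordinates. So the output law is now Lipschitz in the records, in total variation, and all the integrals below exist. In particular there is an $a=a(E,n)$ such that translating every record by $x$ changes this law by at most $a\|x\|$.

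Let $u_1,\ldots,u_m$ be independent copies of $u$. Independently, draw $\theta$ as in Lemma~\ref{lem_fp}. Let $\omega=(u_i,\theta_i)_{i<m}$, so that $\omega$ omits the last pair. For $y\in E$, let $\mu_{y,\omega}$ be the law of the output when, given $\omega$, the records are $n$ independent copies of
$$
y+\sum_{i<m}b_iu_i,\qquad b_i\sim\text{Bernoulli}(\theta_i)\ \text{ independent}.
$$

Fix $y$ and $u_1,\ldots,u_m$. Mapping a record $b\in\{0,1\}^m$ to $y+\sum_{i\le m}b_iu_i$ gives a private mechanism on binary records. Apply Lemma~\ref{lem_fp} to it, and average over the $u_i$. The pairs $(u_i,\theta_i)$ are exchangeable, so the $m$ terms become equal. In the last term, $\theta_m=0$ gives the law $\mu_{y,\omega}$ and $\theta_m=1$ gives $\mu_{y+u_m,\omega}$. As $u_m$ is independent of $\omega$, we obtain
\begin{equation}\label{eq_near}
\E_u\E_\omega\,\TV(\mu_{y,\omega},\mu_{y+u,\omega})\le\tfrac1{200},\qquad y\in E .
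\end{equation}

Next let $\|x\|\ge3R$, and let $A$ be the event that the released function exceeds $\frac12$ at $y$. The bits are independent of the $u_i$. So by (\ref{eq_short}), with probability at least $\frac{19}{20}$ all $n$ rounded records lie within distance $1$ of the center. If the center is $y$, then $F_D(y,1)=1$ and $P_D(A)\ge\frac34$. If it is $y+x$, then $F_D(y,R)=0$ and $P_D(A)\le\frac14$. Therefore
\begin{equation}\label{eq_far}
\E_\omega\,\TV(\mu_{y,\omega},\mu_{y+x,\omega})\ge\bigl(\tfrac34-\tfrac1{20}\bigr)-\bigl(\tfrac14+\tfrac1{20}\bigr)=\tfrac25 .
\end{equation}

The Hellinger affinity $H(\mu,\mu')=\int\sqrt{d\mu\,d\mu'}$ is a positive definite kernel on probability measures, and $\frac12\TV^2\le1-H\le\TV$. Hence
$$
K(y,y')=\E_\omega H(\mu_{y,\omega},\mu_{y',\omega})
$$
is a positive definite kernel on $E$ with unit diagonal. By (\ref{eq_near}), (\ref{eq_far}) and Jensen's inequality, for every $y$,
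\begin{equation}\label{eq_three}
\begin{gathered}
1-K(y,y+x)\le a\|x\|,\qquad \E[1-K(y,y+u)]\le\tfrac1{200},\\
1-K(y,y+x)\ge\tfrac2{25}\quad\text{if }\|x\|\ge3R .
\end{gathered}
\end{equation}

It remains to make $K$ translation invariant. Let $\phi_t(x)$ be the Lebesgue average of $K(y,y+x)$ over the ball $\|y\|\le t$ in $E$. By the Cauchy--Schwarz inequality in the RKHS, $|\phi_t(x)-\phi_t(x')|^2\le2a\|x-x'\|$. So $\phi_t$ converges pointwise to some $\phi$ along a sequence $t\to\infty$. Shifting the ball by a fixed vector changes the average by $o(1)$. Thus $\phi(x'-x)$ is the limit of the averages of $K(y+x,y+x')$, and $\phi$ is positive definite. The inequalities (\ref{eq_three}) pass to the limit, the second by dominated convergence.
\end{proof}

\subsection{The Main Theorem}

One more fact is needed. It comes from \cite{AMM,Nik}, and a quantitative version is used in \cite{AKR}. The appendix has a short proof of the form stated here.

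\begin{lem}\label{lem_embed}
Let $\phi$ be a continuous real positive definite function on a finite dimensional normed space $E$, with $\phi(0)=1$. Suppose that $1-\phi(x)\le\frac1{200}$ for $\|x\|\le r$, and that $1-\phi(x)\ge\frac2{25}$ for $\|x\|\ge\rho r$. Then $\Gamma(E)\le10^4\rho$.
\end{lem}

\begin{thm}\label{thm_main}
Let $X$ be any normed space. If $\beta\le1/(2000n)$, then
$$
R_n(X)\ge\frac{c\,\Gamma(X)}{1+\alpha^2n^2}.
$$
If $\alpha n\ge32\sqrt{\log(2/\beta)}$, then $R_n(X)\le300\,\Gamma(X)$.
\end{thm}

\begin{proof}
The second claim is Proposition~\ref{prop_upper}. For the first, fix a private mechanism with resolution $R$ and a finite dimensional subspace $E$. Put $r=1/(2m)$. The set $\mathcal K_a$ is convex, and it is compact under pointwise convergence.

Let $S$ be a finite subset of the ball of radius $r$ in $E$. Every random vector with values in $S$ satisfies (\ref{eq_short}). Proposition~\ref{prop_key} and the minimax theorem therefore give a single $\phi\in\mathcal K_a$ with $1-\phi\le\frac1{200}$ throughout $S$. By compactness, some $\phi\in\mathcal K_a$ satisfies this on the entire ball. This $\phi$ is continuous at zero, and hence everywhere. Lemma~\ref{lem_embed} with $\rho=6mR$ gives $\Gamma(E)\le6\cdot10^4\,mR$. Now use (\ref{eq_m}) and take the supremum over $E$.
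\end{proof}

\begin{remark}
The condition on $\beta$ has the right order. Publishing the ball counts of $16$ records drawn at random is $(0,16/n)$-DP, and has resolution $1$ in every space. Note also that the proof uses accuracy only on independent samples from a distribution supported in a single unit ball.
\end{remark}

The theorem bounds the noise that any release of a kernel estimator must contain.

\begin{cor}\label{cor_risk}
Let $k$ satisfy (\ref{eq_bump}), let $\beta\le1/(2000n)$, and suppose that $\Gamma(X)\ge CR$. Then every $(\alpha,\beta)$-DP release of the estimator with kernel $k$ has risk at least
$$
c\,\min\Bigl\{1,\ \frac{\sqrt{\Gamma(X)/R}}{\alpha n}\Bigr\}.
$$
If $\Gamma(X)=\infty$, the risk exceeds $1/32$ for every $n$.
\end{cor}

\begin{proof}
Suppose the risk is $\varepsilon\le1/32$, and let $n'=\max\{1,\lceil32\varepsilon n\rceil\}\le n$. Given $n'$ records, append $n-n'$ copies of $0$ and run the mechanism. Subtract the known contribution of the copies, and multiply by $n/n'$. The result is private and has risk at most $1/32$, so it has resolution $R$. Theorem~\ref{thm_main} gives
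$$
c\,\Gamma(X)\le R(1+\alpha^2n'^2)\le R\,(3+2048\,\alpha^2n^2\varepsilon^2),
$$
and both claims follow.
\end{proof}

Call a kernel $k:X\times X\to[0,1]$ {\em localized} if it tends uniformly to $1$ as $\|x-y\|\to0$ (with $k(x,x)=1$), and uniformly to $0$ as $\|x-y\|\to\infty$. Such a kernel satisfies (\ref{eq_bump}) for some $h$ and $R$. Fix $\alpha$ and a sequence $\beta_n\le1/(2000n)$ with $\log(1/\beta_n)=o(n^2)$. Say that an estimator can be {\em released consistently} if it has $(\alpha,\beta_n)$-DP releases whose risk tends to zero.

\begin{cor}\label{cor_equiv}
For a normed space $X$ the following are equivalent.
\begin{enumerate}
\item[(a)] The estimator of some localized kernel can be released consistently, by any mechanism.
\item[(b)] $\Gamma(X)<\infty$.
\item[(c)] Some localized kernel on $X$ is positive definite. The Gaussian process mechanism then releases its estimator with risk at most (\ref{eq_sd}).
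\end{enumerate}
\end{cor}

\begin{proof}
Corollary~\ref{cor_risk} shows that (a) implies (b). The kernel (\ref{eq_kernel}) shows that (b) implies (c). Proposition~\ref{prop_gp} shows that (c) implies (a).
\end{proof}

\section{Examples}\label{sec_ex}

Theorem~\ref{thm_main} leaves room for the resolution to improve with $n$. Our first three examples improve like $1/n$, like $1/n^2$, and not at all. We then turn to functional data. Throughout this section $\beta\le1/(2000n)$.

For the first two examples we use Proposition~\ref{prop_key} directly. Let $u$ satisfy (\ref{eq_short}), and let $v$ be a random vector such that, for every linear functional $\xi$,
\begin{equation}\label{eq_compare}
\E[1-\cos\inner\xi v]\le2\,\E[1-\cos\inner\xi u].
\end{equation}
By Bochner's theorem, the function $\phi$ of the proposition is an average of such cosines. So $\E[1-\phi(v)]\le1/100$. Since $\phi\in\mathcal K_a$, any private mechanism with resolution $R$ must have
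\begin{equation}\label{eq_test}
P(\|v\|\ge3R)\le\tfrac18 .
\end{equation}

\subsection{Symmetric Norms}

A norm on $\R^d$ is symmetric if it is invariant under permutations and sign changes of the coordinates. Examples are the $\ell_p$, Orlicz and Lorentz norms. Put $\lambda(k)=\|e_1+\cdots+e_k\|$, which is nondecreasing and subadditive, and let
$$
\Lambda=\max_{1\le k\le j\le d}\sqrt{\frac jk}\ \frac{\lambda(k)}{\lambda(j)} .
$$
For $\ell_p^d$ we have $\Lambda=1$ when $p\le2$, and $\Lambda=d^{1/2-1/p}$ when $2\le p\le\infty$. A closely related quantity governs the streaming complexity of symmetric norms \cite{BBCKY}.

\begin{prop}\label{prop_sym}
For every symmetric norm on $\R^d$,
$$
R_n\ge\frac{c\,\Lambda}{(1+\alpha n)\sqrt{\log(2nd)}} .
$$
\end{prop}

\begin{proof}
Take $k\le j$ that attain $\Lambda$, and choose $q=\lfloor j/k\rfloor\ge j/(2k)$ disjoint sets of $k$ coordinates. Let $g$ be a standard Gaussian vector on their union. Put
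$$
t=\sqrt{2\log(40nd)},\qquad s=\frac{\sqrt{q/m}}{2t\lambda(j)},\qquad u=\frac{sg}{\sqrt q}.
$$
Except with probability $1/(20n)$, all coordinates of $u_1+\cdots+u_l$ are at most $st\sqrt{m/q}$ in absolute value. This gives (\ref{eq_short}).

Let $v$ be the restriction of $sg$ to one of the $q$ sets, chosen uniformly. If $\xi_1,\ldots,\xi_q$ are the restrictions of $\xi$ to the sets, Jensen's inequality gives
$$
\E\cos\inner\xi v=\frac1q\sum_ie^{-s^2\|\xi_i\|_2^2/2}\ge\exp\Bigl\{-\frac{s^2}{2q}\sum_i\|\xi_i\|_2^2\Bigr\}=\E\cos\inner\xi u .
$$
So (\ref{eq_compare}) holds. With probability at least $\frac12$, half or more of the $k$ chosen coordinates of $g$ exceed $\frac12$ in absolute value, and then $\|v\|\ge s\lambda(k)/4$. By (\ref{eq_test}), $3R>s\lambda(k)/4\ge c\Lambda/(t\sqrt m)$.
\end{proof}

\subsection{A Mixed Norm}

Let $\ell_\infty^k(\ell_1^k)$ be the space of $k\times k$ matrices with the norm $\max_i\sum_j|x_{ij}|$. The comparison in the next proof is modeled on inequalities of Kwapie\'n and Sch\"utt \cite{KS}.

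\begin{prop}\label{prop_mixed}
For $X=\ell_\infty^k(\ell_1^k)$ we have $R_n(X)\ge ck/(1+\alpha^2n^2)$ and $ck\le\Gamma(X)\le k$.
\end{prop}

\begin{proof}
Let $s=1/(2m)$. Let $U$ take the values $-s,0,s$ with probabilities $\frac14,\frac12,\frac14$. Its characteristic function $\psi$ takes values in $[0,1]$. To form $u$, place an independent copy of $U$ at one uniformly chosen position in each row, independently across rows. To form $v$, fill one uniformly chosen row with independent copies of $U$. All other entries are zero. Since $\|u\|\le s$, condition (\ref{eq_short}) holds.

Given $\xi$, put $S=k^{-1}\sum_{i,j}(1-\psi(\xi_{ij}))$. Then
\begin{align*}
1-\E\cos\inner\xi u&=1-\prod_i\frac1k\sum_j\psi(\xi_{ij})\ge1-e^{-S}\ge\tfrac12\min\{1,S\},\\
1-\E\cos\inner\xi v&=\frac1k\sum_i\Bigl(1-\prod_j\psi(\xi_{ij})\Bigr)\le\min\{1,S\}.
\end{align*}
This is (\ref{eq_compare}). As $\|v\|\ge sk/2$ with probability at least $\frac12$, (\ref{eq_test}) gives $3R>k/(4m)$.

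To bound $\Gamma(X)$ from below, take $\alpha=1$, a large constant $n$ and $\beta=1/(2000n)$, and compare with Proposition~\ref{prop_upper}. Finally, the norm is within a factor $k$ of the entrywise $\ell_1$ norm, so $\Gamma(X)\le k$.
\end{proof}

\subsection{A Transportation Norm}

Fix $A>1$. Give the finitely supported integer sequences the metric $\min\{\|z-z'\|_\infty,A\}$. Let $X$ be the space of finitely supported signed measures of total mass zero on this metric space, with the transportation norm. All nonzero distances lie in $[1,A]$, so this norm is within a factor $A$ of a multiple of the $\ell_1$ norm. Thus $\Gamma(X)\le A$.

Suppose a private mechanism on $X$ had resolution $R<A$. The map $z\mapsto\delta_z-\delta_0$ is an isometry. Apply it to records and queries in $\ell_\infty^d$, after rounding each coordinate down to an integer. This gives resolution $R+1$ in $\ell_\infty^d$ for every $d$, which contradicts Proposition~\ref{prop_sym}. Hence $R_n(X)\ge A\ge\Gamma(X)$ for every $n$. In this space no amount of data allows any mechanism to improve on the Gaussian process by more than a constant factor.

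\subsection{Functional Data}

Let $W:[0,\infty)\to[0,1]$ be continuous, with $W(0)=1$ and $W(r)\to0$ as $r\to\infty$.

\begin{cor}
For curves in $L_p[0,1]$, the estimator (\ref{eq_kde}) with a fixed bandwidth can be released consistently if and only if $p\le2$. For $p>2$, and in $C[0,1]$, every private release has risk above $1/32$, whatever the sample size and the bandwidth.
\end{cor}

\begin{proof}
For $p>2$, the space $L_p$ contains $\ell_p^d$ for every $d$, and $C[0,1]$ contains every $\ell_\infty^d$. In these cases Proposition~\ref{prop_sym} gives $R_n=\infty$.

Let $p\le2$ and $h=1$. By the Weierstrass theorem, $W(r)$ is uniformly close to a finite sum $\sum_ia_ie^{-ir^p}$. Each kernel $\exp(-i\|x-y\|_p^p)$ is positive definite, because $\exp(-|t|^p)$ is. Release the corresponding estimators together by Proposition~\ref{prop_gp}, applied on a disjoint union of copies of $L_p$, and take their linear combination. The noise tends to zero as $n\to\infty$, and the approximation error is as small as we please.
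\end{proof}

The obstruction is not confined to spaces that resemble $\ell_p$ with $p>2$. The norm of $\ell_2^k(\ell_1^k)$ is within a factor $\sqrt k$ of the norm in Proposition~\ref{prop_mixed}, so it has $\Gamma\ge c\sqrt k$. Private smoothing of surfaces is therefore impossible in the mixed norm $L_2(L_1)$. It is possible in $L_1(L_2)$, which embeds isometrically in $L_1$.

For operator valued data, consider the Schatten $p$-norm on $k\times k$ matrices. The following comparison is standard (see \cite{Pisier} for the trace norm). Let $G$ be a standard Gaussian matrix, and let $g,g'$ be independent standard Gaussian vectors. For any matrix $\xi$, both $\inner\xi G$ and $\inner\xi{g'g^T}$ have second moment $\|\xi\|_F^2$ and fourth moment at most $9\|\xi\|_F^4$. Their absolute moments of order $\frac12$ thus agree within a constant factor. Integrating over an embedding shows that $\E\|G\|^{1/2}$ and $\E\|g'g^T\|^{1/2}$ agree within a factor $C\Gamma^{1/2}$. The two norms have orders $k^{1/2+1/p}$ and $k$, so $\Gamma\ge ck^{|1/2-1/p|}$. Among the Schatten classes, only the Hilbert--Schmidt class permits private smoothing.

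\section{Algorithms}\label{sec_alg}

We now match Propositions~\ref{prop_sym} and \ref{prop_mixed}. We approximate the norm by a maximum of $B$ simple norms, and apply the Gaussian process mechanism to each of these. To combine the $B$ answers we must know that they refer to the same group of records. So we first divide the data into groups, in a way that changes little between adjacent databases.

\begin{lem}\label{lem_groups}
Let $n\ge1280$. To each database $D$ of $n$ points in a normed space one can assign a list of $306$ weight vectors $w\in[0,1]^n$ with the following properties.
\begin{enumerate}
\item[(a)] For each $w$, the records with positive weight have diameter at most $136$.
\item[(b)] If $F_D(y,1)\ge\frac18$, then some $w$ equals $1$ on every record within distance $1$ of $y$.
\item[(c)] If $D\sim D'$, the two lists can be matched so that $\|w-w'\|_1\le C$ for each pair.
\end{enumerate}
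\end{lem}

The proof is deferred to the appendix. It weights records by the density around them, much as in \cite{TCKMS}, and uses the interleaving of level sets familiar from persistent homology \cite{CEH}.

\begin{prop}\label{prop_alg}
Let $Z=Y_1\times\cdots\times Y_B$ have the norm $\max_b\|z_b\|$, where each $Y_b$ is a finite dimensional $\ell_1$ or $\ell_2$ space. Let $T:X\to Z$ be a random linear map, with finitely many values, such that for every $x$
$$
P\bigl(\|x\|/A\le\|Tx\|\le\|x\|\bigr)\ge0.99 .
$$
If $\alpha^2n^2\ge CB\log(2B)\log(2/\beta)$, then $R_n(X)\le150A$.
\end{prop}

\begin{proof}
Consider first data in $Z$. The kernels $K_b(z,y)=\exp(-\|z_b-y_b\|/4)$ and $K_0\equiv1$ are positive definite. Put the list of Lemma~\ref{lem_groups} in a uniformly random order, which is kept secret. For each vector $w$ of the list and each $b=0,\ldots,B$, let
$$
g_{w,b}(y)=\frac1n\sum_jw_jK_b(d_j,y).
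$$
Regard these as a single function on a disjoint union of $306(B+1)$ copies of $Z$, with the direct sum of the kernels. If $D\sim D'$, the matching in (c) pairs the orderings of the two lists. For paired orderings, the two functions are within $C\sqrt B/n$ in the RKHS norm. Add Gaussian process noise calibrated to this sensitivity, to obtain $\tilde g_{w,b}$. The privacy inequality holds for each pair of orderings by Proposition~\ref{prop_gp}, so it holds for their average.

Say that $w$ accepts $y$ if $\tilde g_{w,b}(y)\ge\frac1{16}$ for all $b\ge1$. Let $\tilde f(y)$ be the largest of $0$ and the values $\tilde g_{w,0}(y)$ for which $w$ accepts $y$.

Fix $y$. By the assumption on $n$, with probability at least $0.9$ all the noise values at $y$ are at most $\frac1{64}$ in absolute value. Suppose this happens. If $w$ accepts $y$, then for each $b$ some record of positive weight has $K_b(d_j,y)\ge\frac3{64}$. That record is within $13$ of $y$ in block $b$. By (a), all records of positive weight are within $150$ of $y$ in $Z$. In the other direction, if $F_D(y,1)\ge\frac18$, the vector in (b) accepts $y$, because $e^{-1/4}/8-\frac1{64}>\frac1{16}$. In all cases
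$$
F_D(y,1)-\tfrac18\le\tilde f(y)\le F_D(y,150)+\tfrac18 .
$$

For data in $X$, draw $T$, run this mechanism on $Td_1,\ldots,Td_n$, and publish $y\mapsto\tilde f(Ty)$. By Markov's inequality, with probability at least $0.92$ the bounds on $T$ fail for at most an eighth of the vectors $d_j-y$. Combining the two events gives resolution $150A$.
\end{proof}

\begin{cor}\label{cor_mixed}
If $\alpha n\ge32\sqrt{\log(2/\beta)}$, then
$$
R_n\bigl(\ell_\infty^k(\ell_1^k)\bigr)\le C\Bigl(1+\frac{k\log(2k)\log(2/\beta)}{\alpha^2n^2}\Bigr).
$$
\end{cor}

\begin{proof}
Let $B$ be the smaller of $k$ and $\lfloor c\alpha^2n^2/(\log(2k)\log(2/\beta))\rfloor$. If $B=0$, use Proposition~\ref{prop_upper}. Otherwise divide the rows into $B$ groups of at most $\lceil k/B\rceil$ rows, and give each group the entrywise $\ell_1$ norm. Proposition~\ref{prop_alg} applies with $A=\lceil k/B\rceil$.
\end{proof}

This space has $\Gamma\ge ck$. So the lower bound of Theorem~\ref{thm_main} is attained, up to logarithms, along the whole tradeoff. For symmetric norms we use subsampling and hashing, as in the streaming algorithms of \cite{IW,BBCKY}.

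\begin{cor}\label{cor_sym}
Let $L=1+\lfloor\log_2d\rfloor$, and suppose that $\alpha n\ge CL\sqrt{\log(2/\beta)}$. For every symmetric norm on $\R^d$,
$$
R_n\le CL^{5/2}\Bigl(1+\frac{\Lambda\sqrt{\log(2/\beta)}}{\alpha n}\Bigr).
$$
\end{cor}

\begin{proof}
Let $Q$ be the smaller of $d$ and $\lfloor c\alpha^2n^2/(L^2\log(2/\beta))\rfloor\ge1$. For each of the $L$ powers of two $k\le d$, keep each coordinate independently with probability $\min\{1,6/k\}$. Assign each kept coordinate to one of $Q$ buckets, uniformly and independently. Each pair of a scale $k$ and a bucket gives one block of $Tx$, namely $\lambda(k)$ times the restriction of $x$ to the bucket, in the $\ell_2$ norm. There are $B=LQ$ blocks.

Let $\|x\|=1$, and let $x_1^*\ge\cdots\ge x_d^*$ be the absolute values of its coordinates. Then $x_j^*\le1/\lambda(j)$. Splitting $x$ into dyadic ranges of ranks gives $1\le\sum_k\lambda(k)x_k^*$, so some scale has $\lambda(k)x_k^*\ge1/L$. Except with probability $e^{-6}$, one of the $k$ largest coordinates is kept at that scale. Then $\|Tx\|\ge1/L$.

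For the upper bound, call a rank $j$ exceptional at scale $k$ if $j\le k/(2400L)$. The probability that an exceptional coordinate is kept at any scale is at most $1/400$. For the other ranks,
$$
\lambda(k)^2(x_j^*)^2\le\lceil k/j\rceil^2\le M:=(2400L)^2 .
$$
For $j>k$ the left side is also at most $\Lambda^2k/j$. So these ranks contribute to the squared norm of a block a sum $S$ of independent terms in $[0,M]$, with $\E S\le6M+6\Lambda^2L/Q$. The Chernoff bound gives $P(S>2\E S+Mt)\le e^{-t}$. Taking $t=\log(400B)\le CL$, we find that except with a further probability $1/400$,
$$
\|Tx\|^2\le C\,(L^3+\Lambda^2L/Q).
$$
The three failure probabilities sum to less than $0.01$. After rescaling $T$, Proposition~\ref{prop_alg} applies with $A=CL(L^{3/2}+\Lambda\sqrt{L/Q})$. Substitute the value of $Q$, using $\Lambda\le\sqrt d$ in the case $Q=d$.
\end{proof}

Together with Proposition~\ref{prop_sym}, this shows that $R_n$ equals $1+\Lambda/(\alpha n)$, up to logarithmic factors, for every symmetric norm. In $\ell_p^d$ with $p\ge2$, about $d^{1/2-1/p}/\alpha$ records are necessary and sufficient for polylogarithmic resolution.

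\section{Conclusion}

Positive definiteness enters the Gaussian process mechanism as a condition on the noise. We have seen that it is forced by privacy itself. Any private mechanism that can locate a cluster yields a positive definite kernel that does the same, at a cost of $O(1+\alpha^2n^2)$ in resolution. Up to logarithms, this cost cannot be reduced.

Two questions remain. The examples show that $\Gamma(X)$ alone does not determine where $R_n(X)$ lies between the bounds of Theorem~\ref{thm_main}, and we do not know its order for the trace norm. Also, the algorithms of Section~\ref{sec_alg} use the slack in the radius. Releasing (\ref{eq_kde}) for a prescribed $W$, in $\ell_p^d$ with $p>2$, may take more records than our lower bound requires.

\section{Appendix}

{\bf Proof of Lemma \ref{lem_embed}.}
Rescale so that $r=1$. By Bochner's theorem, $\phi(x)=\int\cos\inner\xi x\,d\nu(\xi)$ for a probability measure $\nu$ on the dual of $E$. The function $1-(\sin t)/t$ is nonnegative, and is at least $\frac12$ for $|t|>2$. So for $\|x\|\le1$,
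$$
\nu\bigl(|\inner\xi x|>2\bigr)\le2\int_0^1\bigl(1-\phi(sx)\bigr)ds\le\tfrac1{100}.
$$
Now take finitely many vectors with $\sum_i\|x_i\|\le1$. For fixed $\xi$ and random signs, $|\sum_i\pm\inner\xi{x_i}|\ge\max_i|\inner\xi{x_i}|$ with probability at least $\frac12$. Applying the last display to $\sum_i\pm x_i$ gives
\begin{equation}\label{eq_max}
\nu\bigl(\sup_i|\inner\xi{x_i}|>2\bigr)\le\tfrac1{50}.
\end{equation}
By monotone convergence this also holds for countably many vectors.

Choose a maximal family of disjoint measurable sets $A_i$, each of which has a vector $x_i$ with $\nu(A_i)>\|x_i\|$ and $|\inner\xi{x_i}|>2$ on $A_i$. The family is countable, and $\sum_i\|x_i\|\le1$. Let $\Omega$ be the complement of its union. By (\ref{eq_max}), $\nu(\Omega^c)\le\frac1{50}$. By maximality,
$$
\nu\bigl(\xi\in\Omega:\ |\inner\xi x|>2\bigr)\le\|x\|\qquad\text{for every }x .
$$

Put $N(x)=\int_\Omega|\inner\xi x|^{1/2}d\nu$, and let $\|x\|=1$. Applying the last bound to $2x/s^2$ gives
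$$
N(x)\le\int_0^\infty\min\{1,2/s^2\}\,ds=2\sqrt2 .
$$
On the other hand $1-\cos t\le\sqrt{2|t|}$, so
$$
\tfrac2{25}\le1-\phi(\rho x)\le2\nu(\Omega^c)+\sqrt{2\rho}\,N(x)\le\tfrac1{25}+\sqrt{2\rho}\,N(x).
$$
Thus $1/(1250\rho)\le N(x)^2\le8$ on the unit sphere. The map $x\mapsto\inner\cdot x/8$ into $L_{1/2}(\Omega,\nu)$ has distortion at most $10^4\rho$. $\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{lem_groups}.}
Let $\tau=\lfloor n/16\rfloor$ and $\sigma=\lfloor\tau/80\rfloor$. Then $\sigma\ge1$ and $n\le17\tau$. Put $N_D(y)=nF_D(y,1)$ and $U_D(t)=\{y:N_D(y)\ge t\}$. Link two points of $U_D(t)$ when their distance is at most $2$. Components refer to this graph. For an integer $0\le k\le\tau/2$, let $\mathcal C_D(k)$ be the set of components of $U_D(\tau-k)$ that meet $U_D(\tau+k)$, and let $r_D(k)$ be their number. Unit balls around points of different components are disjoint, so $r_D(k)\le17$.

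If $D'\sim D$ or $D'=D$, then
$$
U_D(\tau+k+1)\subseteq U_{D'}(\tau+k)\subseteq U_{D'}(\tau-k)\subseteq U_D(\tau-k-1).
$$
Hence each member of $\mathcal C_D(k+1)$ contains a member of $\mathcal C_{D'}(k)$, and
\begin{equation}\label{eq_inter}
r_D(k+1)\le r_{D'}(k).
\end{equation}
When equality holds, inclusion is a bijection from $\mathcal C_{D'}(k)$ to $\mathcal C_D(k+1)$.

We use the $18$ levels $k=\sigma,3\sigma,\ldots,35\sigma$. Let $s_D(k)$ be the largest $s\in\{0,\ldots,\sigma\}$ with $r_D(k-s)=r_D(k+s)$. If this $s$ is positive, (\ref{eq_inter}) gives
$$
r_{D'}(k-s+1)\le r_D(k-s)=r_D(k+s)\le r_{D'}(k+s-1).
$$
Since $r_{D'}$ is nonincreasing, $s_{D'}(k)\ge s-1$. By symmetry, $|s_D(k)-s_{D'}(k)|\le1$.

Let $\chi$ equal $0$ up to $3\tau/2$, equal $1$ from $2\tau$ on, and be linear in between. For each level $k$ and each $S\in\mathcal C_D(k)$, define
$$
w_j=\frac{s_D(k)}\sigma\,\max\bigl\{\chi(N_D(y)):\ y\in S,\ \|y-d_j\|\le1\bigr\},
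$$
where an empty maximum is zero. Add zero vectors until each level has $17$ vectors, which makes $306$ in all.

To prove (a), take a shortest path $y_0,\ldots,y_l$ between two points of $S$. The unit balls around $y_0,y_2,y_4,\ldots$ are disjoint, and each holds at least $\tau/2$ records. There are at most $34$ of them, so $l\le67$. Thus $S$ has diameter at most $134$. Every record of positive weight is within distance $1$ of $S$.

To prove (b), note that $r_D$ decreases at most $17$ times. So one of the $18$ levels has $s_D(k)=\sigma$. If $F_D(y,1)\ge\frac18$, then $N_D(y)\ge2\tau$. The component of $y$ at that level gives the required vector.

To prove (c), fix a level $k$. If $s_D(k)=0$, all weights at this level are at most $1/\sigma$ for both databases, and any matching will do. Otherwise $r_D(k-1)=r_D(k+1)$, and (\ref{eq_inter}) gives $r_D(k)=r_{D'}(k)=r_D(k+1)$. Match $S\in\mathcal C_D(k)$ with the $S'\in\mathcal C_{D'}(k)$ that lies in the same member of $\mathcal C_D(k+1)$.

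Suppose that $N_D(y)$ or $N_{D'}(y)$ exceeds $3\tau/2$. Then both are at least $\tau+k$, so $y$ lies in a member of $\mathcal C_D(k)$ and in a member of $\mathcal C_{D'}(k)$. These two are matched, since both lie in the member of $\mathcal C_D(k+1)$ that contains $y$. Hence $y\in S$ if and only if $y\in S'$. All other points contribute zero to the maxima that define $w$ and $w'$. It follows that $|w_j-w_j'|\le1/\sigma+2/\tau$ for every record except the one that was replaced. Therefore $\|w-w'\|_1\le1+n/\sigma+2n/\tau\le C$. $\Box$

\end{document}
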